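# Ergodic convergence of forward–backward splitting in all finite powers of a Banach space characterizes Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a reflexive, strictly convex and smooth Banach space. We prove that the weighted averages of the forward–backward splitting method based on the Lyapunov distance always converge weakly in all finite $\ell_2$-powers of $X$ if and only if $X$ is a Hilbert space. Convergence also fails in $\ell_p^N$ for every $p\in(1,\infty)\setminus\{2\}$ and all large $N$, and for an open dense set of smooth 2-uniformly convex norms in each dimension at least five. The counterexamples are linear and use a suitably chosen starting point, and no other choice of averaging weights avoids them. For any square summable, nonsummable learning rates, we also obtain a zero-sum matrix game in which the averages of multiplicative weights, started from the uniform strategies, do not converge.

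**MSC:** 47H05; 47H25; 46C15; 37J46; 91A26

**Keywords:** Banach space; Forward–backward splitting; Ergodic convergence; Duality mapping; Hamiltonian system; Multiplicative weights

## 1 Introduction

Let $X$ be a real reflexive Banach space whose norm is strictly convex and smooth, and let $J:X\to X^*$ be its duality mapping. For a maximal monotone operator $A:X\rightrightarrows X^*$ and a closed convex set $C$, consider the variational inequality

$$0\in A(x)+N_C(x). \tag{1}$$

If $C$ is the set of minimizers of a smooth convex function $\Psi$, one can approach (1) by the forward–backward splitting method (FBS)

$$x_{n+1}=(J+\lambda_nA)^{-1}\big(Jx_n-\lambda_n\beta_n\nabla\Psi(x_n)\big). \tag{2}$$

The iterates may circle the solution set forever, so the output of the method is the weighted average

$$\bar x_k=\frac{\sum_{n=1}^k\lambda_nx_n}{\sum_{n=1}^k\lambda_n}. \tag{3}$$

In a Hilbert space, Attouch, Czarnecki and Peypouquet [1] proved that $\bar x_k$ converges weakly to a solution when $\{\lambda_n\}\in\ell^2\setminus\ell^1$ and a Fenchel conjugate condition holds. Their result continues the ergodic theorems of Baillon [3], Lions [16] and Passty [19].

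Guan and Song [10] studied (2), with the steps rescaled by a constant, in spaces where for some $c>0$

$$cW(x,y)\ge\|x-y\|^2\quad\forall x,y\in X,\qquad W(x,y)=\|x\|^2-2\langle Jx,y\rangle+\|y\|^2. \tag{4}$$

They showed that the weak cluster points of $\{\bar x_k\}$ solve (1). For subdifferentials they also obtained weak convergence of the iterates, provided that $J$ is weakly continuous. For a general $A$, their analysis leaves open whether the averages converge.

There are reasons to expect that they do. Weak continuity of $J$ is the usual hypothesis for the proximal point method with steps bounded away from zero [13], and related conditions are used for Bregman splitting [7]. Moreover, Baillon's theorem for nonexpansive mappings holds in every $L^p$ with $1<p<\infty$ [6].

We show that the ergodic theorem for (2) behaves differently. Write $X^N$ for the $\ell_2$-sum of $N$ copies of $X$.

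* The theorem holds in every $X^N$ if and only if the norm of $X$ comes from an inner product (Theorem 4.1). Hence it holds on no class of spaces that is closed under $\ell_2$-sums and contains a non-Hilbert space.
* It fails in $\ell_p^N$ for each $p\in(1,\infty)\setminus\{2\}$ and all large $N$, although $J$ is continuous there. It also fails in every space satisfying (4) that lacks type $p$ for some $p<2$ (Theorem 4.2).
* If $\dim X\ge5$, it fails for an open dense subset of the smooth equivalent norms satisfying (4) (Theorem 4.3).

All these counterexamples have $\Psi=0$ and a linear, possibly multivalued, operator $A$. Under (4), one operator serves for all steps in $\ell^2\setminus\ell^1$ and all averaging methods. Only the starting point depends on these choices.

Two earlier nonconvergence results are close to ours. Bolte and Pauwels [5] built a special Legendre function on a square for which mirror descent does not converge. In Theorems 4.1 and 4.2 the geometry is given in advance. Moon [18] showed that fictitious play can fail to converge to a point in zero-sum games. We obtain such a failure for the averages of multiplicative weights.

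Our proof combines several known ideas. The Hamiltonian structure of learning in zero-sum games appears in [2, 12], and chaos in it was observed numerically in [20]. Divergent time averages near attracting heteroclinic cycles are studied in [9]. Our limiting systems are conservative, so we use a path version of the topological horseshoe [14] instead. We place the horseshoe inside a given geometry by a version, with positive weights, of the approximation argument of Leshno, Lin, Pinkus and Schocken [15].

Section 2 fixes the terminology and lists the results we quote. Section 3 constructs the Hamiltonian systems, and Sect. 4 applies them to the FBS method. Section 5 treats separable mirror maps and matrix games.

## 2 Preliminaries

All spaces in which (2) is run are reflexive, strictly convex and smooth. Then $(J+\lambda A)^{-1}$ is single-valued and everywhere defined, and $J^{-1}$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$ on $X^*$.

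We call such a space, or its norm, *admissible* if (4) holds for some $c$. This means that $\|\cdot\|^2$ is strongly convex, or equivalently that $J^{-1}$ is Lipschitz. Admissibility passes to closed subspaces and finite powers, and $L^p$ is admissible for $1<p\le2$.

We say that $X$ has the *ergodic property* if the averages (3) of (2) converge weakly for every starting point and all data satisfying the following conditions:

* $\Psi:X\to\mathbb R$ is convex, $\nabla\Psi$ is $L$-Lipschitz, $\min\Psi=0$ and $C=\operatorname{argmin}\Psi$;
* $A$ and $A+N_C$ are maximal monotone, and (1) has a solution;
* $\lambda_n,\beta_n>0$, $\{\lambda_n\}\in\ell^2\setminus\ell^1$ and $\limsup\lambda_n\beta_n<2/L$;
* $\sum_n\lambda_n\beta_n[\Psi^*(p^*/\beta_n)-\sigma_C(p^*/\beta_n)]<\infty$ for every $p^*$ in the range of $N_C$, where $\sigma_C$ is the support function of $C$.

**Lemma 2.1** ([1]; see also [8]) *Every Hilbert space has the ergodic property.*

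For $\Psi=0$ and $\beta_n=1$, the conditions involving $\Psi$ and $\beta_n$ hold automatically, and (2) becomes

$$x_{n+1}=(J+\lambda_nA)^{-1}Jx_n. \tag{5}$$

An *averaging method* is an array $\mu_{k,n}\ge0$ whose rows have finite support and sum to $1$, with $\lim_k\mu_{k,n}=0$ for each $n$. The averages of a sequence $\{x_n\}$ are $\sum_n\mu_{k,n}x_n$. Examples are (3), Cesàro means and moving averages.

A maximal monotone operator with a zero is *nonergodic for* $\{\lambda_n\}$ if, for every averaging method, there is a starting point $x_1$ for which the averages of (5) do not converge weakly. If this happens for some $\{\lambda_n\}\in\ell^2\setminus\ell^1$, the space lacks the ergodic property.

A bounded linear operator $A:X\to X^*$ is *skew* if $\langle Ax,x\rangle=0$ for all $x$. Such an operator is maximal monotone and vanishes at $0$.

**Lemma 2.2** *Let $V\subset X$ be a closed subspace and let $K:V\to V^*$ be skew. Put $Ax=\{x^*\in X^*:x^*|_V=Kx\}$ for $x\in V$, and $Ax=\emptyset$ otherwise. Then $A$ is maximal monotone, and it is nonergodic for $\{\lambda_n\}$ whenever $K$ is.*

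*Proof* Monotonicity is clear. Let $(u,u^*)$ be monotonically related to the graph of $A$. Since $A0=V^\perp$, we have $u\in V$. Maximality of $K$ then gives $u^*|_V=Ku$. The duality mapping of $V$ is $x\mapsto Jx|_V$, so (5) produces the same sequence for $A$ and $K$ when $x_1\in V$. □

We identify $\mathbb C^m$ with $\mathbb R^{2m}$ and use the real inner product and real gradients. Let $B$ be the closed unit ball of $\mathbb C^2$. Let $\mathbb B$ be the closed ball of radius $2$ in $\mathbb C^2\times\mathbb R$, whose points we write as $y=(z,\sigma)$. For functions, "smooth" means $C^\infty$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

**Lemma 2.3** *Let $g$ be smooth on $\mathbb B$. There is a constant $C_g$ such that, if $\tilde g$ is convex and differentiable and $|\tilde g-g|\le\eta\le1$ on $\mathbb B$, then $|\nabla\tilde g(y)-\nabla g(y)|\le C_g\sqrt\eta$ for $|y|\le1$.*

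*Proof* For a unit vector $e$ and $h=\sqrt\eta$,

$$\langle\nabla\tilde g(y),e\rangle\le\frac{\tilde g(y+he)-\tilde g(y)}h\le\langle\nabla g(y),e\rangle+O(h)+\frac{2\eta}h.\qquad\square$$

**Lemma 2.4** (Melnikov's method; [11, Sect. 4.5], [4]) *Let $G_\varepsilon(\theta,w)$ be smooth in all variables and $2\pi$-periodic in $\theta$, with $w$ in an open set $D\subset\mathbb C$. Assume that $G_0$ is independent of $\theta$, and put $G'=\partial_\varepsilon G_\varepsilon|_{\varepsilon=0}$. Let $\gamma$ be a solution of $\dot w=i\nabla G_0(w)$ joining two nondegenerate saddles in $D$. Suppose that*

$$M(t_0)=\int_{\mathbb R}\big\langle\nabla G_0(\gamma(t)),\,i\nabla_wG'(t+t_0,\gamma(t))\big\rangle\,dt$$

*has a simple zero. Then, for small $\varepsilon\ne0$, the saddles continue to hyperbolic $2\pi$-periodic solutions of $dw/d\theta=i\nabla_wG_\varepsilon$. These are joined in $D$, in the direction of $\gamma$, by a transversal heteroclinic solution.*

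**Lemma 2.5** (Maurey–Pisier [17]) *Let $X$ be infinite-dimensional, and let $p_X$ be the supremum of its Rademacher types. For $r\in[p_X,2]$, $n\ge1$ and $\varepsilon>0$, some subspace of $X$ is $(1+\varepsilon)$-isomorphic to $\ell_r^n$.*

## 3 Switching Hamiltonian systems

We consider systems $\dot z=i\nabla H(z)$ with $z=(z^1,z^2)\in\mathbb C^2$. Where $z^1\ne0$, we use the coordinates

$$I=\tfrac12|z|^2,\qquad\theta=\arg z^1,\qquad w=e^{-i\theta}z^2.$$

In these coordinates,

$$\dot\theta=\partial_IH,\qquad\dot w=i\nabla_wH. \tag{6}$$

Indeed, (6) is immediate for $H=I$. If $H$ depends only on $(\theta,w)$, then $\dot z^1$ is a real multiple of $z^1$ and $\dot z^2=ie^{i\theta}\nabla_wH$, which again gives (6). The general case follows by the chain rule.

Let $D=\{|w|<1/4\}$, and let $G(\theta,w)$ be smooth and $2\pi$-periodic in $\theta$, with $|G|<1/16$. Consider the hypersurface

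$$\Sigma=\{z:\ w\in D,\ I=\tfrac18-G(\theta,w)\}\subset B.$$

If $H$ is constant on $\Sigma$ and $\partial_IH>0$ there, then $\nabla_wH=\partial_IH\,\nabla_wG$ on $\Sigma$. So the motion on $\Sigma$ obeys

$$\frac{dw}{d\theta}=i\nabla_wG(\theta,w). \tag{7}$$

**Definition 3.1** Let $H$ be smooth and $\phi$ continuous on $B$. The pair $(H,\phi)$ is *switching* if there is a hypersurface $\Sigma$ as above such that:

(a) $H$ equals a constant $E$ on $\Sigma$, and $\partial_IH>0$ on $\Sigma$;

(b) equation (7) has two hyperbolic $2\pi$-periodic solutions in $D$ with positive multipliers, joined in both directions by transversal heteroclinic solutions in $D$;

(c) the corresponding closed curves $\Gamma_0,\Gamma_1\subset\Sigma$ satisfy $\phi(\Gamma_0)\cap\phi(\Gamma_1)=\emptyset$.

A smooth function $g$ on $\mathbb B$ is *switching* if $(g(\cdot,0),\partial_\sigma g(\cdot,0))$ is a switching pair.

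*Remark 3.1* If $g$ is switching and $\Theta$ is smooth with $\Theta'>0$ on the range of $g$, then $\Theta\circ g$ is switching. The same $\Sigma$ works, and on it $\phi$ is multiplied by the constant $\Theta'(E)$.

The first proposition shows that switching forces divergent averages, even after the Hamiltonian is perturbed and time is discretized.

**Proposition 3.1** *Let $(H,\phi)$ be switching. There exist $\delta>0$ and a continuous path $\zeta:[0,1]\to\Sigma$ with the following property. Let a modulus $\omega$ and steps $\tau_n>0$ satisfy*

$$\sum_n\tau_n=\infty,\qquad\tau_n+\omega(\tau_n)\le\delta,\qquad\sum_n\tau_n\omega(\tau_n)\le\delta. \tag{8}$$

*For $s\in[0,1]$, let $H_s,\phi_s$ be functions on $B$ such that $\nabla H_s$ has modulus of continuity $\omega$ and*

$$|\nabla H_s-\nabla H|\le\delta,\qquad|\phi_s-\phi|\le\delta\quad\text{on }B. \tag{9}$$

*Let $F_n:[0,1]\times B\to\mathbb C^2$ be continuous maps with*

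$$|F_n(s,z)-z-\tau_ni\nabla H_s(z)|\le\tau_n\omega(\tau_n). \tag{10}$$

*Then, for every averaging method, there is $s$ such that the sequence $z_1=\zeta(s)$, $z_{n+1}=F_n(s,z_n)$ stays in $B$ and the averages of $\phi_s(z_n)$ diverge.*

*Proof* **Step 1: the period map.** Let $f$ be the map from $\theta=0$ to $\theta=2\pi$ defined by (7). By the Hartman–Grobman theorem [11], its two saddle fixed points have neighborhoods $Q_0,Q_1$ with continuous coordinates $(u,v)$ in which

$$Q_j=[-1,1]^2,\qquad f(u,v)=(\Lambda_ju,\ v/\Lambda_j)\ \text{ on }Q_j,\qquad\Lambda_j>1.$$

By (c), after shrinking the neighborhoods and relabeling, there are numbers $\alpha_0<\alpha_1$ with the following property. During one period, solutions on $\Sigma$ starting over $Q_0$ satisfy $\phi\le\alpha_0$, and those starting over $Q_1$ satisfy $\phi\ge\alpha_1$.

Fix $j$. By transversality, some iterate $f^l$ maps a segment $[u_-,u_+]\times\{0\}\subset\operatorname{int}Q_j$ into $\operatorname{int}Q_{1-j}$, with its endpoints on opposite sides of $\{u=0\}$. Hence, for small $r,\rho>0$, the map $f^l$ sends $[u_-,u_+]\times[-\rho,\rho]$ into $\operatorname{int}Q_{1-j}$, one vertical side into $\{u>r\}$ and the other into $\{u<-r\}$. Take the same $r$ for both $j$, with $\Lambda_jr<1$. For large $m$, define the subsets of $Q_j$

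$$\Pi_j=[-r,r]\times[-1,1],\qquad\Pi_j'=[\Lambda_j^{-m}u_-,\Lambda_j^{-m}u_+]\times[-1,1]\subset\Pi_j.$$

With $m_j=m+l$, we obtain

$$f(\Pi_j)\subset\operatorname{int}Q_j,\qquad f^{m_j}(\Pi_j')\subset\operatorname{int}Q_{1-j}. \tag{11}$$

In both cases, one vertical side is sent into $\{u>r\}$ and the other into $\{u<-r\}$.

Say that a path *spans* $Q_j$ if it lies in $Q_j$ and meets both $\{u\ge r\}$ and $\{u\le-r\}$. Such a path has a subpath in $\Pi_j$ joining its vertical sides, and likewise for $\Pi_j'$.

**Step 2: the discrete trajectories.** Choose a compact set $D_0\subset D$ whose interior contains the solutions of (7) issued from $Q_j$ for one period and from $\Pi_j'$ for $m_j$ periods, $j=0,1$. For small $\varepsilon_0>0$, the compact set

$$\mathcal N=\{z:\ w\in D_0,\ |I-\tfrac18+G|\le\varepsilon_0\}$$

lies in the interior of $B$, and $\partial_IH>0$ on it. The constants below depend only on $(H,\phi)$ and the choices made so far.

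Let $z(t)$ be the piecewise linear curve with $z(t_n)=z_n$, where $t_1=0$ and $t_{n+1}=t_n+\tau_n$. We estimate it as long as it stays in $\mathcal N$. We have $|z_{n+1}-z_n|=O(\tau_n)$. Since $\nabla H_s\perp i\nabla H_s$, inequality (10) and the concavity of $\omega$ give

$$|H_s(z_{n+1})-H_s(z_n)|=O(\tau_n\omega(\tau_n)).$$

By (9), the oscillation of $H_s-H$ on $B$ is at most $2\delta$. Thus (8) yields, uniformly in time,

$$H(z(t))=E+O(\delta),\qquad\dot z(t)=i\nabla H(z(t))+O(\delta).$$

The curve therefore stays within $O(\delta)$ of $\Sigma$. For small $\delta$, it can leave $\mathcal N$ only when $w$ reaches $\partial D_0$. By (6), there are constants $c_1,c_2>0$ such that

$$c_1\le\dot\theta\le c_2,\qquad\frac{dw}{d\theta}=i\nabla_wG(\theta,w)+O(\delta). \tag{12}$$

Let $\zeta$ be the lift to $\Sigma\cap\{\theta=0\}$ of a path spanning $Q_0$. Write $w_k(s)$ for the value of $w$ when the lifted angle reaches $2\pi k$. By (12), this happens at a time in $[2\pi k/c_2,2\pi k/c_1]$. Also, $w_k$ is continuous on any parameter interval whose curves stay in $\mathcal N$ up to that time.

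Fix $\delta$ small. Gronwall's inequality, applied to (12) over at most $\max(m_0,m_1)$ periods, shows that the discrete curves inherit (11) and the strict inequalities on the vertical sides. Consequently, if $w_k$ spans $Q_j$ on a compact parameter interval, both of the following moves are available.

* *Stay.* On a compact subinterval, $w_{k+1}$ spans $Q_j$. During this turn, $\phi_s\le\alpha_0+O(\delta)$ if $j=0$, and $\phi_s\ge\alpha_1-O(\delta)$ if $j=1$.
* *Switch.* On a compact subinterval, $w_{k+m_j}$ spans $Q_{1-j}$.

In both moves the selected curves remain in $\mathcal N$. We may assume that the errors $O(\delta)$ in the first move are below $(\alpha_1-\alpha_0)/4$.

**Step 3: the choice of $s$.** Suppose that $w_k$ spans $Q_j$ on the current interval. Only finitely many $n$ satisfy $t_n\le2\pi k/c_1$. Choose a row of the averaging method, later than all rows chosen before, that gives these indices total weight at most $\epsilon$. Then choose $k'>k$ such that $t_n<2\pi k'/c_2$ for every $n$ in the support of that row. Stay until turn $k'$, then switch, and repeat.

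The functions $\phi_s$ are uniformly bounded. So, for a fixed small $\epsilon$ and every remaining parameter, the average along the chosen row is at most $\alpha_0+(\alpha_1-\alpha_0)/3$ if $j=0$, and at least $\alpha_1-(\alpha_1-\alpha_0)/3$ if $j=1$. Any point $s$ common to the nested compact intervals has the required properties. □

Next we build a switching function as a positive mixture of affine reparametrizations of one given function.

**Proposition 3.2** *Let $U$ be a convex function on an open interval, and assume that $U$ is not a polynomial. There is a compactly supported probability measure $\nu$ on the set of affine functions mapping $\mathbb B$ into that interval such that*

$$g(y)=\int U(\ell(y))\,d\nu(\ell)$$

*is smooth and switching. Moreover, for each $\eta>0$ and all large $N$, there are such affine functions $\ell_1,\dots,\ell_N$ with*

$$\Big|g-\frac1N\sum_{j=1}^NU\circ\ell_j\Big|<\eta\quad\text{on }\mathbb B. \tag{13}$$

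*Proof* A function that is locally a polynomial on an interval is a polynomial. After an affine change of variable, we may therefore assume that $U$ is defined near $[-3,3]$ and is not a polynomial on $(-1,1)$.

Let $\Omega$ be the open unit ball of $\mathbb R^5\times\mathbb R$. For a smooth function $f$ vanishing outside $\Omega$, put

$$P_f(y)=\int_\Omega U(\langle a,y\rangle+b)f(a,b)\,da\,db.$$

Substituting $b'=\langle a,y\rangle+b$ shows that $P_f$ is smooth on $\mathbb B$. Let $f_0$ be smooth, radial, positive on $\Omega$ and zero elsewhere. Then $g_0=P_{f_0}$ is radial and convex. Its Hessian at $0$ is positive definite, because the measure $U''$ is nonzero on $(-1,1)$. Hence $g_0(z,0)=h(I)$ with $h'(I)>0$ for $I>0$.

We claim that $\mathcal P=\{P_f:f\in C_c^\infty(\Omega)\}$ is dense in $C^3(\mathbb B)$. Let $\psi\in C_c^\infty(-1,1)$, let $\chi_\varepsilon$ be a compactly supported smooth approximate identity on $\mathbb R^5$, and let $\alpha$ be a multi-index. For $f=(-\partial_a)^\alpha\chi_\varepsilon(a)\psi(b)$, integration by parts gives

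$$P_f\longrightarrow\langle U^{(|\alpha|)},\psi\rangle\,y^\alpha\quad\text{in }C^3(\mathbb B)\quad\text{as }\varepsilon\to0.$$

No distributional derivative of $U$ vanishes identically on $(-1,1)$. So the closure of $\mathcal P$ contains all polynomials, which proves the claim.

The space $\mathcal P$ is stable under orthogonal changes of variable and under averaging over compact subgroups of $O(5)$. We construct

$$g=g_0+\varepsilon_1P_1+\varepsilon_2P_2+\varepsilon_3P_3,\qquad P_j=P_{f_j}\in\mathcal P,$$

always taking $\varepsilon_j>0$ so small that $\varepsilon_j|f_j|\le f_0/4$. Then $g=P_f$ with $f\ge0$ and $f\neq0$.

**Step 1: a heteroclinic cycle.** The even function

$$F(w)=\tfrac12(\operatorname{Im}w)^2-\tfrac1{400}\cos(8\pi\operatorname{Re}w)$$

has nondegenerate saddles at $\pm1/8$. They are joined inside $D$ by two regular arcs of the level $F=1/400$, which the Hamiltonian flow traverses in opposite directions. The same is true, with slightly moved saddles, for every even function sufficiently $C^3$-close to $F$. Indeed, the saddles and the regular arcs persist, and evenness keeps the two critical values equal.

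Let $\chi$ be a smooth function that vanishes near $0$ and equals $1$ on $[1/4,\infty)$. The function $\chi(|z^1|)F(w)$ is smooth and invariant under the compact group generated by

$$z\mapsto e^{i\vartheta}z,\qquad z^2\mapsto-z^2,\qquad\sigma\mapsto-\sigma.$$

Approximate it closely in $C^3$ by an invariant $P_1\in\mathcal P$, and put $H_1=(g_0+\varepsilon_1P_1)(\cdot,0)$ and $E=h(1/8)$.

By the implicit function theorem, the level $H_1=E$ contains a graph $I=\frac18-G_0(w)$ over $\overline D$. By invariance, $G_0$ is even and independent of $\theta$. As $\varepsilon_1\to0$, the function $h'(1/8)G_0/\varepsilon_1$ tends in $C^3$ to the restriction of $P_1$ to $\{I=1/8,\ \sigma=0\}$. Fix $\varepsilon_1$ small. Then $\partial_IH_1>0$ on the graph, and $G_0$ has two saddles near $\pm1/8$, joined in opposite directions by solutions $\gamma_+$ and $\gamma_-$.

**Step 2: transversality.** Adding $\varepsilon_2P_2(\cdot,0)$ to $H_1$ changes the graph to $I=\frac18-G_{\varepsilon_2}(\theta,w)$. Its first variation is $G'=P_2/\partial_IH_1$, evaluated on the unperturbed graph.

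Take $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi=1$. The arcs $\gamma_\pm(\operatorname{supp}\psi)$ are disjoint and avoid the saddles. So there is a smooth function $P_2$, independent of $\sigma$ but not yet in $\mathcal P$, for which

$$G'(\theta,\gamma_\pm(t))=\psi(t)\sin(\theta-t).$$

Its two Melnikov functions are

$$M_\pm(t_0)=-\int\langle\dot\gamma_\pm,\nabla_wG'(t+t_0,\gamma_\pm)\rangle\,dt=\int\partial_\theta G'(t+t_0,\gamma_\pm)\,dt=\cos t_0.$$

Since $\dot\gamma_\pm$ is integrable, the maps $P_2\mapsto M_\pm$ are continuous from $C^2$ to $C^1$. We can therefore replace $P_2$ by an element of $\mathcal P$, even in $\sigma$, for which both functions still have a simple zero. For small $\varepsilon_2$, Lemma 2.4 gives conditions (a) and (b). The multipliers are positive because they are close to those of an autonomous saddle.

**Step 3: separation of the two orbits.** The function $\operatorname{Re}(\overline{z^1}z^2)=|z^1|\operatorname{Re}w$ is strictly negative on one of $\Gamma_0,\Gamma_1$ and strictly positive on the other. Choose $P_3\in\mathcal P$ odd in $\sigma$ and close in $C^1$ to $\sigma\operatorname{Re}(\overline{z^1}z^2)$. Adding $\varepsilon_3P_3$ does not change $g(\cdot,0)$. The other terms of $g$ are even in $\sigma$, so $\partial_\sigma g(\cdot,0)=\varepsilon_3\partial_\sigma P_3(\cdot,0)$. This gives (c).

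Dividing $g$ by $\int f$ produces the probability measure $\nu$. Finally, $\nu$ is a weak limit of uniform measures on $N$ points of its support as $N\to\infty$. The functions $\ell\mapsto U(\ell(y))$, $y\in\mathbb B$, are uniformly bounded and equicontinuous on that support, so (13) follows. □

For generic norms we need one variant of this construction.

**Proposition 3.3** *There is a smooth convex function $H$ on $\mathbb C^2$ such that $(H,\langle z,\nabla H(z)\rangle)$ is a switching pair.*

*Proof* Run Step 1 above with $h(I)=I$ and a smooth, compactly supported, invariant $P_1$. For small $\varepsilon_1$, the function $H_1$ is strongly convex. By symmetry, $\langle z,\nabla H_1\rangle$ takes the same positive constant value on the two circles that correspond to the saddles.

Let $\chi_1\in C_c^\infty(\mathbb C^2)$ equal $0$ on one circle and $1$ on the other. Replace $H_1$ by $E+(1+\varepsilon\chi_1)(H_1-E)$ with $\varepsilon>0$ small. This preserves strong convexity and the level $E$, and it makes the two values of $\langle z,\nabla H_1\rangle$ different. Now run Step 2 with a smooth compactly supported $P_2$. For small $\varepsilon_2$, convexity and the separation of the values persist. □

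## 4 The FBS method for variational inequalities

We first transfer the results of Sect. 3 to the iteration (5).

**Proposition 4.1** *For every switching function $g$ there is $\eta>0$ with the following property. Suppose that an affine map $R:\mathbb C^2\times\mathbb R\to X^*$ satisfies*

$$\big|\tfrac12\|Ry\|^2-g(y)\big|<\eta\quad\text{on }\mathbb B. \tag{14}$$

*Then $X$ carries a skew operator $A$ of rank at most four that is nonergodic for some $\{\lambda_n\}\in\ell^2\setminus\ell^1$. If $J^{-1}R$ is Lipschitz on $\mathbb B$, in particular if $X$ is admissible, then $A$ is nonergodic for every $\{\lambda_n\}\in\ell^2\setminus\ell^1$.*

*Proof* Write $R(z,\sigma)=y_0^*+R_0z+\sigma e^*$, and let $R_0^*:X\to\mathbb C^2$ be the real adjoint of $R_0$. Put

$$x(z)=J^{-1}(y_0^*+R_0z),\qquad\tilde H(z)=\tfrac12\|y_0^*+R_0z\|^2,\qquad\tilde\phi(z)=\langle e^*,x(z)\rangle.$$

The gradient of $\frac12\|Ry\|^2$ at $(z,0)$ is $(\nabla\tilde H(z),\tilde\phi(z))$, and $\nabla\tilde H(z)=R_0^*x(z)$. By Lemma 2.3, the functions $H_s=\tilde H$ and $\phi_s=\tilde\phi$ satisfy (9) when $\eta$ is small.

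Define the skew operator

$$A=-R_0\,i\,R_0^*.$$

If $x_n=x(z)$, then (5) reads $Jx_{n+1}=y_0^*+R_0(z+\lambda_niR_0^*x_{n+1})$. Hence $x_{n+1}=x(z')$, where

$$z'=z+\lambda_ni\nabla\tilde H(z'). \tag{15}$$

Conversely, every solution $z'$ of (15) gives a solution $x(z')$ of (5). Since the latter is unique, so is $z'$. Denote it by $F_n(z)$.

We have $\langle\nabla\tilde H(z'),z-z'\rangle=0$, so convexity gives $\tilde H(z')\le\tilde H(z)$. Together with $|\nabla\tilde H|\le\|R_0\|(2\tilde H)^{1/2}$, this yields

$$|F_n(z)-z|\le C_1\lambda_n\quad\text{on }B$$

for some $C_1\ge1$. The gradient of a differentiable convex function on $\mathbb R^4$ is continuous. Thus $F_n$ is bounded on $B$ and has a closed graph, so it is continuous.

Let $\omega_0$ be a modulus of continuity of $\nabla\tilde H$ on $2B$. When $C_1\lambda_n\le1$, equation (15) gives (10) with $\tau_n=\lambda_n$ and $\omega=C_1\omega_0$. Suppose that

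$$\{\lambda_n\}\in\ell^2\setminus\ell^1,\qquad\sum_n\lambda_n\omega_0(\lambda_n)<\infty. \tag{16}$$

Such sequences exist: use consecutive blocks of total length $1$, with $\lambda_n+\omega_0(\lambda_n)\le2^{-k}$ in the $k$th block. If $J^{-1}R$ is Lipschitz, we can take $\omega_0$ linear, and then every sequence in $\ell^2\setminus\ell^1$ satisfies (16).

By (16), the tail $\{\lambda_n\}_{n\ge n_0}$ satisfies (8) for large $n_0$. Given an averaging method, discard its first $n_0-1$ columns and renormalize its late rows. This changes the averages of a bounded sequence by $o(1)$. Proposition 3.1 now gives a bounded solution $x_n=x(z_n)$, $n\ge n_0$, of (5) for which the averages of $\langle e^*,x_n\rangle=\tilde\phi(z_n)$ diverge. Extend it back to $n=1$ by $x_n=J^{-1}(Jx_{n+1}+\lambda_nAx_{n+1})$. □

**Theorem 4.1** *For a reflexive, strictly convex and smooth Banach space $X$, the following are equivalent:*

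(i) *The norm of $X$ comes from an inner product.*

(ii) *$X^N$ has the ergodic property for every $N$.*

(iii) *For every $N$, every skew operator of rank at most four on $X^N$, every $\{\lambda_n\}\in\ell^2\setminus\ell^1$ and every starting point, the averages (3) of (5) converge weakly.*

*If $X$ is admissible and not a Hilbert space, then for all large $N$ there is a skew operator of rank at most four on $X^N$ that is nonergodic for every $\{\lambda_n\}\in\ell^2\setminus\ell^1$.*

*Proof* Lemma 2.1 gives (i) ⇒ (ii), and taking $\Psi=0$ gives (ii) ⇒ (iii).

Suppose that (i) fails. We claim that there are $e_0^*,e_1^*\in X^*$ for which the convex function

$$U(b)=\tfrac12\|e_0^*+be_1^*\|^2$$

is not a polynomial. If $U$ is a polynomial, its growth shows that its degree is at most two and that the coefficient of $b^2$ is $\frac12\|e_1^*\|^2$. Then $U(1)+U(-1)=2U(0)+\|e_1^*\|^2$, which is the parallelogram law for $e_0^*,e_1^*$. If this held for all pairs, $X^*$ and $X$ would be Hilbert spaces. This proves the claim.

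Apply Proposition 3.2 to $U$, and take $\eta$ from Proposition 4.1 for the resulting $g$. For large $N$, choose $\ell_1,\dots,\ell_N$ as in (13) and define

$$Ry=N^{-1/2}\big(e_0^*+\ell_j(y)e_1^*\big)_{j=1}^N\in(X^*)^N=(X^N)^*.$$

Then $\frac12\|Ry\|^2=\frac1N\sum_jU(\ell_j(y))$, so (14) holds. Proposition 4.1 shows that (iii) fails, and it also gives the last assertion. □

*Remark 4.1* By Lemma 2.2, the spaces $\ell_2(X)$ and $L^2(0,1;X)$ have the ergodic property only if $X$ is a Hilbert space. The counterexamples can also be written as bilinear saddle point problems. For skew $A$, the saddle operator of $\langle Ax',x\rangle$ is $(x,x')\mapsto(Ax',Ax)$, and on the diagonal it reproduces (5).

**Theorem 4.2** *In each of the following spaces there is a maximal monotone operator with linear graph that is nonergodic for every $\{\lambda_n\}\in\ell^2\setminus\ell^1$:*

(i) *$\ell_p^N$ for $p\in(1,\infty)\setminus\{2\}$ and all large $N$, and hence $\ell_p$ and $L^p(0,1)$ for these $p$;*

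(ii) *every admissible space that does not have type $p$ for some $p<2$.*

*Proof* Let $q=p/(p-1)$, and suppose first that $q$ is not an integer. Apply Proposition 3.2 to $U(b)=b^q$ on $(0,\infty)$. The resulting $g$ is positive, and $\frac12g^{2/q}$ is switching by Remark 3.1. For large $N$, the map

$$Ry=N^{-1/q}(\ell_j(y))_{j=1}^N\in\ell_q^N$$

satisfies (14) for this function. It sends $\mathbb B$ into the open positive orthant, where $J^{-1}$ is smooth. Proposition 4.1 proves the claim for $\ell_p^N$.

For (ii), choose $r\in(p_X,2)$ whose conjugate exponent is not an integer. By the previous paragraph, some $\ell_r^n$ satisfies (14). That inequality is strict, so it can be transported to every space that is $(1+\varepsilon)$-isomorphic to $\ell_r^n$ with $\varepsilon$ small. By Lemma 2.5, $X$ has such a subspace $V$, and $V$ is admissible. Apply Proposition 4.1 to $V$, and then Lemma 2.2.

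If $q$ is an integer in (i), then $p<2$, and the argument for (ii) applies to $\ell_p$. Truncating coordinates moves $V$ almost isometrically into $\ell_p^N$ for large $N$, which settles this case. The claims for $\ell_p$ and $L^p(0,1)$ follow from Lemma 2.2. □

Part (ii) shows that no admissible renorming of $L^p(0,1)$, $1<p<2$, restores the ergodic theorem. In the next result, equivalent norms carry the topology of uniform convergence on the unit ball.

**Theorem 4.3** *Let $X$ be admissible with $5\le\dim X\le\infty$. For every norm in an open dense subset of the equivalent admissible norms on $X$, there is a skew operator of rank at most four that is nonergodic for every $\{\lambda_n\}\in\ell^2\setminus\ell^1$.*

*Proof* Let $\mathcal U$ be the set of all equivalent norms whose dual norm satisfies (14) for some $R$ and some switching $g$, with the corresponding $\eta$. This set is open. It suffices to show that both $\mathcal U$ and the admissible norms are dense among all equivalent norms.

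Given an equivalent norm, add $\varepsilon\|\cdot\|^2$ to its square. Then add $\varepsilon\|\cdot\|_{X^*}^2$ to the square of the resulting dual norm. The final dual norm is strictly convex, and its square has a Lipschitz derivative. So its predual norm is admissible, and it tends to the given norm as $\varepsilon\to0$.

To prove that $\mathcal U$ is dense, let $n_0$ be any equivalent norm on $X^*$. Choose $y_0^*$ and $x_0\in X$, both of norm one for $n_0$ and its predual norm, with $\langle y_0^*,x_0\rangle=1$. Since $\dim X\ge5$, there are bounded real-linear maps $\iota:\mathbb C^2\to\{x_0\}^\perp$ and $\pi:X^*\to\mathbb C^2$ with $\pi\iota=\mathrm{id}$ and $\pi y_0^*=0$. Take $H$ from Proposition 3.3, and define the seminorm

$$n_1(x^*)=\sup_{|\xi|\le4}\Big|\big[1+\varepsilon+\rho^2\big(H(\xi)-\langle\xi,\nabla H(\xi)\rangle\big)\big]\langle x^*,x_0\rangle+\rho\langle\nabla H(\xi),\pi x^*\rangle\Big|.$$

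For fixed $\varepsilon>0$ and small $\rho>0$, the norm $n_2=\max(n_0,n_1)$ satisfies $n_0\le n_2\le(1+2\varepsilon)n_0$.

Put $R(z,\sigma)=my_0^*+\rho\iota z$, where $m=1+\sigma/4$. On $\mathbb B$ we have $|z/m|\le4$ and $n_0(Ry)\le m+O(\rho)$. By convexity of $H$, the supremum defining $n_1(Ry)$ is attained at $\xi=z/m$. Hence, for small $\rho$,

$$n_2(Ry)=m\big[1+\varepsilon+\rho^2H(z/m)\big]\quad\text{on }\mathbb B.$$

At $\sigma=0$, this function equals $1+\varepsilon+\rho^2H$, and its $\sigma$-derivative is

$$\tfrac14\big[1+\varepsilon+\rho^2(H-\langle z,\nabla H\rangle)\big].$$

By Proposition 3.3 and Remark 3.1, $\frac12n_2(Ry)^2$ is switching. So the predual norm of $n_2$ belongs to $\mathcal U$. □

## 5 Additional results

Proposition 3.1 applies to explicit steps as well, and Proposition 3.2 does not require a norm. We first consider mirror descent for a separable kernel $\sum_j\varphi(x_j)$, written in terms of $U=\varphi^*$.

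**Iterative Method 5.1** *Given an $N\times N$ matrix $K$ and $x_1^*\in\mathbb R^N$, set*

$$x_n=\big(U'(x_{n,j}^*)\big)_{j=1}^N,\qquad x_{n+1}^*=x_n^*-\lambda_nKx_n. \tag{17}$$

**Theorem 5.1** *Let $U$ be a convex $C^2$ function on an open interval, not a polynomial, and let $\{\lambda_n\}\in\ell^2\setminus\ell^1$ be positive. There are $N$ and a skew-symmetric matrix $K$ of rank at most four with the following property. For every averaging method, some starting point gives a well-defined bounded sequence (17) whose averages diverge.*

*Proof* Take $g$ and $\ell_j(z,\sigma)=\langle v_j,z\rangle+d_j\sigma+b_j$ from Proposition 3.2. Define

$$\tilde H(z)=\frac1N\sum_jU(\ell_j(z,0)),\qquad\tilde\phi(z)=\frac1N\sum_jd_jU'(\ell_j(z,0)).$$

By (13) and Lemma 2.3, we can ensure (9) for these functions. Put $K_{jk}=-\kappa N^{-1}\langle v_j,iv_k\rangle$ with $\kappa>0$. Then $x_{n,j}^*=\ell_j(z_n,0)$ solves (17) whenever

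$$z_{n+1}=z_n+\kappa\lambda_ni\nabla\tilde H(z_n).$$

The gradient $\nabla\tilde H$ is Lipschitz on $B$, so $\tau_n=\kappa\lambda_n$ satisfies (8) for small $\kappa$. Since $\tilde\phi(z_n)=N^{-1}\sum_jd_jx_{n,j}$, Proposition 3.1 finishes the proof. □

This covers, for example, the Boltzmann–Shannon, Burg and Fermi–Dirac entropies.

Next consider a zero-sum game with payoff $x^{\mathsf T}Mx'$ to the first player, in which both players use multiplicative weights.

**Iterative Method 5.2** *Let $x_1$ and $x_1'$ be the uniform probability vectors, and define probability vectors by*

$$x_{n+1,j}\propto x_{n,j}\,e^{\lambda_n(Mx_n')_j},\qquad x_{n+1,j}'\propto x_{n,j}'\,e^{-\lambda_n(M^{\mathsf T}x_n)_j}. \tag{18}$$

For $\{\lambda_n\}\in\ell^2\setminus\ell^1$, the usual regret bound shows that the averages (3) approach the sets of optimal strategies. They need not select an equilibrium.

**Theorem 5.2** *For every positive $\{\lambda_n\}\in\ell^2\setminus\ell^1$ and every averaging method, there is a skew-symmetric matrix $M$ of rank at most four, with entries in $[-1,1]$, for which the averages of both players in (18) diverge.*

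*Proof* For skew-symmetric $M$, we have $x_n=x_n'$ for all $n$. The starting point is now prescribed, so we let the game depend on the parameter $s$ of Proposition 3.1.

Apply Proposition 3.2 to $U=\exp$, and absorb the constant terms of the affine functions into the measure. By Remark 3.1, there is a compactly supported probability measure $\bar\nu$ on $\mathbb R^5$ such that

$$g(y)=\log\int e^{\langle a,y\rangle}\,d\bar\nu(a)$$

is switching. Take $\delta$ and $\zeta$ from Proposition 3.1. Let $\nu_s$ be the probability measure proportional to $e^{\langle a,(\zeta(s),0)\rangle}\bar\nu$. Then

$$\log\int e^{\langle a,\,y-(\zeta(s),0)\rangle}\,d\nu_s(a) \tag{19}$$

differs from $g(y)$ by a constant.

The path $s\mapsto\nu_s$ is continuous in the Wasserstein distance $W_1$. It can be approximated uniformly by the empirical measures of $N$ continuous paths $a_j(s)=(v_j(s),d_j(s))$ in a fixed ball. To see this, approximate $\nu_s$ by $N$-point uniform measures at the nodes of a fine partition of $[0,1]$. Match the points optimally at consecutive nodes, and interpolate linearly.

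Define

$$H_s(z)=\log\sum_je^{\langle v_j(s),z-\zeta(s)\rangle},\qquad p_j(s,z)=e^{\langle v_j(s),z-\zeta(s)\rangle-H_s(z)},\qquad\phi_s=\sum_jp_jd_j.$$

Then $\nabla H_s=\sum_jp_jv_j$, and $(\nabla H_s,\phi_s)$ is the gradient of (19) at $(z,0)$ with $\nu_s$ replaced by the empirical measure. That gradient is a quotient of integrals of uniformly Lipschitz functions, with denominator bounded away from zero. A close enough approximation therefore gives (9). The gradients $\nabla H_s$ also have a common Lipschitz constant.

Put $M_{jk}(s)=\kappa\langle v_j(s),iv_k(s)\rangle$. Choose $\kappa>0$ so small that these entries lie in $[-1,1]$ and $\tau_n=\kappa\lambda_n$ satisfies (8). The vector $p(s,\zeta(s))$ is uniform. By induction, the iterates (18) for $M(s)$ are $x_n=p(s,z_n)$, where

$$z_1=\zeta(s),\qquad z_{n+1}=z_n+\kappa\lambda_ni\nabla H_s(z_n).$$

Proposition 3.1 gives $s$ for which the averages of $\phi_s(z_n)=\sum_jd_j(s)x_{n,j}$ diverge. Take $M=M(s)$. □

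## 6 Concluding remarks

For general maximal monotone operators, the cluster point theorem of Guan and Song cannot be strengthened to weak convergence of the averages. This remains so if one assumes weak continuity of $J$, uniform smoothness or finite dimension. Among reflexive, strictly convex and smooth spaces, only Hilbert spaces keep the ergodic theorem in all their finite powers.

Our construction gives no explicit bound on $N$. It uses specially chosen starting points, or a specially chosen game, and we do not claim divergence on a set of positive measure. We also do not decide whether some individual non-Hilbert space of dimension at least five has the ergodic property. By Theorems 4.2 and 4.3, an admissible space of that kind would have type $p$ for every $p<2$, and its norm would belong to a nowhere dense set.
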